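# A Sharp Dimension Threshold for Convexifying the Debiased Loss in Gaussian Function-on-Scalar Regression with Covariate Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Correcting least squares for measurement error gives a quadratic loss that becomes indefinite when covariates are numerous. A common remedy replaces its Hessian by a positive semidefinite matrix computed from the covariates. We ask whether any such replacement can preserve root-$n$ estimation without first-order bias, uniformly over local perturbations of the design. For well-conditioned Gaussian designs with a fixed number $s\ge2$ of active covariates and $p/n\to\gamma$, we find the exact threshold $\gamma^*$, a functional of the limiting spectrum of the reliability matrix. Above it, every replacement with bounded diagonal blocks fails, even when the loss is minimized over the true active set. Below it, we construct a replacement that succeeds and gives centered normal limits, provided the design covariance is available to within $o(n^{-1/4})$ in operator norm. With a common reliability $\rho$, the threshold is $4\rho^2/(1-\rho)^2$. For isotropic designs, we also determine the least possible variance inflation.

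**Key words and phrases:** convexification, function-on-scalar regression, Marchenko–Pastur law, measurement error, regular estimator.

## 1. Introduction

Function-on-scalar regression relates a response curve to a vector of covariates, and group penalties are the standard tool for selecting among them (Wang et al., 2007; Chen et al., 2016). Sun and Yi (preprint SS-2023-0100) extended this approach to covariates measured with error. They removed the error covariance from the Hessian of the least squares loss. For a fixed number $p$ of covariates, they proved that the penalized estimator is root-$n$ consistent with a centered normal limit.

Their theory concerns the debiased loss, but their algorithm minimizes a different function. The corrected Hessian can be indefinite, so it is first projected onto positive definite matrices in the entrywise maximum norm. They noted that the effect of this step would need study when $p$ diverges.

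The projection is due to Datta and Zou (2017), who obtained error bounds of order $\sqrt{\log p/n}$ for fixed sparsity. Other replacements have been developed for missing data (Takada et al., 2019; Park et al., 2024), whereas Loh and Wainwright (2012) worked with the nonconvex loss directly. These studies bound the errors of particular procedures. They do not determine whether some replacement can avoid bias on the root-$n$ scale.

General results on positivity do not settle this either. Positivity is free at the level of operator-norm rates (Cai and Zhou, 2012). It can preclude exact unbiasedness when the parameter may reach the boundary of the cone (LaMotte, 1973; Schwemmer et al., 2015). Here the true Hessian lies well inside the cone.

In this paper, we ask whether the debiased loss can be made convex *by any rule* without introducing first-order bias. We answer this for well-conditioned Gaussian designs with $p/n\to\gamma$, apart from the critical value of $\gamma$. For isotropic designs with reliability $\rho$, there are three regimes.

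| Range of $\gamma$ | Convexification without first-order bias |
|---|---|
| $\gamma\le(1-\sqrt{1-\rho})^2$ | possible, with arbitrarily small added variance |
| $(1-\sqrt{1-\rho})^2<\gamma<4\rho^2/(1-\rho)^2$ | possible, with an explicit positive added variance |
| $\gamma>4\rho^2/(1-\rho)^2$ | impossible |

At $\rho=0.74$, the lowest reliability in the sensitivity analysis of Sun and Yi, the two boundaries are $0.24$ and $32.4$.

Section 2 formulates the question, Section 3 gives the construction, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the supplementary material that follows it.

## 2. Model and Convexified Loss

### 2.1 Model and Notation

For independent subjects $i=1,\dots,n$, let
$$Y_i(t)=\beta(t)^\top X_i+\varepsilon_i(t),\qquad X_i^*=X_i+U_i. \tag{2.1}$$
We observe $X_i^*\in\mathbb R^p$, and $Y_i$ on a grid $t_1,\dots,t_m$. Write $\Sigma_X=\operatorname{Cov}(X_i)$ and $\Sigma=\operatorname{Cov}(U_i)$, with $\Sigma$ known.

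Let $\mathbb S$ be a spline space on which $\langle f,g\rangle=m^{-1}\sum_lf(t_l)g(t_l)$ is an inner product, and let $\Pi$ be the least squares projection onto $\mathbb S$. Both $m$ and $\dim\mathbb S$ may vary with $n$. With $X^*$ the $n\times p$ data matrix, put
$$\hat S=n^{-1}X^{*\top}X^*,\qquad A=\hat S-\Sigma,\qquad \hat c_j=n^{-1}\sum_iX^*_{ij}\Pi Y_i .$$
Up to scaling and an additive constant, the debiased loss at $g\in\mathbb S^p$ is
$$\tfrac12\sum_{j,k}A_{jk}\langle g_j,g_k\rangle-\sum_j\langle g_j,\hat c_j\rangle. \tag{2.2}$$

We study designs near a reference covariance $\Sigma_X^0$, under which expectation is written $\mathbb E_0$. Let $S_0=\Sigma_X^0+\Sigma$, and define the *reliability matrix* $R=S_0^{-1/2}\Sigma_X^0S_0^{-1/2}$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. We assume the following.

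**A1.** $X_i$, $U_i$ and $\varepsilon_i$ are independent, centered and Gaussian, and $\sup_t\mathbb E\varepsilon_i(t)^2$ is bounded.

**A2.** $p/n\to\gamma\in(0,\infty)$. The active set $\mathcal I$ has fixed size $s\ge2$. For $j\in\mathcal I$, $\beta_j\in\mathbb S$ and $\|\beta_j\|=1$; the other $\beta_j$ vanish.

**A3.** $\|\Sigma_X^0\|$, $\|(\Sigma_X^0)^{-1}\|$ and $\|\Sigma\|$ are bounded, and the spectral distribution of $R$ converges weakly to a law $\mu$.

Under A3, the eigenvalues of $R$ lie in $[r_0,1]$ for some $r_0\in(0,1)$. Taking $\beta_j\in\mathbb S$ sets aside the spline approximation error, since (2.2) depends on $\beta$ only through $\Pi\beta$.

### 2.2 Convexification and Regularity

A *convexification* replaces the Hessian $A\otimes\mathrm{Id}$ of (2.2) by a positive semidefinite operator $\mathcal H=[\mathcal H_{jk}]$ on $\mathbb S^p$. This operator may be any function of $X^*$, $\Sigma$ and $\Sigma_X^0$, and it need not be a Kronecker product. We require only that, for some constant $C$,
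$$\max_jP(\|\mathcal H_{jj}\|>C)=O(n^{-1}) \tag{2.3}$$
uniformly over the designs considered below.

The *oracle fit* is $\hat\beta_{\mathcal I}=\mathcal H_{\mathcal{II}}^{-1}\hat c_{\mathcal I}$. A group SCAD estimator equals this fit whenever it selects $\mathcal I$ and its active coefficients lie in the flat part of the penalty. Write $e=\hat\beta_{\mathcal I}-\beta_{\mathcal I}$, with $\|e\|=\infty$ if $\mathcal H_{\mathcal{II}}$ is singular. Let $[e]$ equal $e$ if $\|e\|\le1$ and zero otherwise.

We call the convexification *regular* if
$$\|\mathbb E[e]\|=o(n^{-1/2}),\qquad \mathbb E\min(\|e\|^2,1)=O(n^{-1}), \tag{2.4}$$
uniformly over $(\mathcal I,\beta)$ in A2 and over $\Sigma_X=\Sigma_X^0+n^{-1/2}H$ with $H$ symmetric and $\|H\|_F\le1$.

This is a moment version of Hájek's regularity. The local perturbations exclude rules such as $\mathcal H=\Sigma_X^0\otimes\mathrm{Id}$, which are correct at one design only. The original loss (2.2) satisfies (2.4) for every $p$, because its oracle fit involves only $s$ covariates. Any failure of (2.4) is therefore caused by the convexification.

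## 3. Calibrated Convexification

### 3.1 Effects of Positivity

The following sketch explains why a threshold exists. Suppose $S_0=I$, $\Sigma_X^0=\rho I$ and $\mathcal H=B\otimes\mathrm{Id}$. Unbiased diagonal entries require $\mathbb E_0\operatorname{tr}B\approx p\rho$. For $B_{jk}$ to track local changes in $\Sigma_X$, it must have covariance about $1/n$ with $\hat S_{jk}$. Summing over entries gives $\mathbb E_0\langle B,\hat S-I\rangle\approx p\gamma$.

Positivity, however, gives $\langle B,\hat S-I\rangle\le\lambda_{\max}(\hat S-I)\operatorname{tr}B$, and this eigenvalue tends to $\gamma+2\sqrt\gamma$. Hence $\gamma\le\rho(\gamma+2\sqrt\gamma)$. When reliabilities differ, there is one such calibration requirement for each pair of reliability levels.

### 3.2 Construction

Let $Z=n^{-1/2}X^*S_0^{-1/2}$ and $E=Z^\top Z-I$, so that $A=S_0^{1/2}(R+E)S_0^{1/2}$. Choose orthogonal projections $P_1,\dots,P_L$ that commute with $R$ and sum to $I$. Denote their ranks by $p_a$, and choose levels $r_a$ with $R\succeq R_0:=\sum_ar_aP_a$.

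For a random symmetric matrix $F$, define its moments $\mathbf m(F)=(v,V)$ by
$$v_a=n^{-1}\mathbb E_0\operatorname{tr}(FP_a),\qquad V_{ab}=n^{-1}\mathbb E_0\operatorname{tr}(FP_bEP_a).$$
A *square polynomial* is a finite sum of terms $qq^\top$, where each $q$ is a polynomial in $E,P_1,\dots,P_L$. We seek $\epsilon>0$ and a square polynomial $F$ such that
$$\mathbf m(F+2\epsilon I)=\mathbf m(R_0+E). \tag{3.5}$$
Given a solution, put
$$\Psi_0=F+2\epsilon I-R_0-E,\qquad \tau_a=p_a^{-1}\operatorname{tr}(\Psi_0P_a),\qquad\Psi=\Psi_0-\sum_a\tau_aP_a .$$
Set $\mathcal H=B\otimes\mathrm{Id}$, where
$$B=A+S_0^{1/2}\Psi S_0^{1/2}\quad\text{if }\max_a|\tau_a|\le\epsilon,\qquad B=I\quad\text{otherwise}. \tag{3.6}$$
In the first case,
$$S_0^{-1/2}BS_0^{-1/2}=(R-R_0)+F+2\epsilon I-\sum_a\tau_aP_a\succeq\epsilon I.$$
The resulting loss is thus strongly convex.

## 4. Theoretical Properties

For a bounded measurable function $\ell\ge0$ on $[r_0,1]$, define
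$$J_\gamma(\ell)=\frac2\pi\int_0^\infty\log\Big\{1+\gamma\int\frac{\ell(r)^2}{\ell(r)^2+t^2}\frac{\mu(dr)}r\Big\}dt,\qquad K_\gamma(\ell)=\gamma\int\ell(r)\frac{1-r}r\,\mu(dr).$$
The threshold is
$$\gamma^*=\sup\{\gamma>0:\ J_\gamma(\ell)\ge K_\gamma(\ell)\text{ for every }\ell\}. \tag{4.7}$$
The set in (4.7) is an interval, since $J_\gamma/\gamma$ is nonincreasing in $\gamma$ and $K_\gamma/\gamma$ is constant.

**Theorem 1.** *Assume A1–A3.*

*(i) If $\gamma>\gamma^*$, no convexification is regular.*

*(ii) If $\gamma<\gamma^*$, then (3.5) has a solution for all large $n$, with $L$ and $\epsilon$ fixed and with bounded degree and coefficients. The convexification (3.6) is regular. Moreover, for any $\delta_n=o(n^{-1/4})$, the following hold uniformly over $\|\Sigma_X-\Sigma_X^0\|\le\delta_n$.*

- *(a) $\|\mathbb Ee\|=o(n^{-1/2})$ and $\mathbb E\|e\|^2=O(n^{-1})$.*
- *(b) Let $j\in\mathcal I$, and let $t$ be a point at which $\beta(t)$ and $\operatorname{Var}\{\Pi\varepsilon_i(t)\}$ remain bounded. Then the law of $\sqrt n\{\hat\beta_j(t)-\beta_j(t)\}$ is at vanishing bounded Lipschitz distance from a centered normal law with bounded variance.*
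- *(c) Add a SCAD penalty $\sum_jP_\lambda(\|g_j\|)$ to the convexified loss, where $\lambda\to0$ and $\lambda\ge n^{-1/2+\eta}$ for some $\eta>0$. With probability tending to one, the oracle fit, extended by zero, is a local minimizer.*

The threshold does not depend on the grid or the spline space. In particular, the freedom to choose a Hessian that is not a Kronecker product does not raise it.

**Remark 1.** For $\ell\equiv1$ and $\bar\nu=\int r^{-1}(1-r)\mu(dr)$, we have $J_\gamma=2\{\sqrt{1+\gamma(1+\bar\nu)}-1\}$ and $K_\gamma=\gamma\bar\nu$. Hence $\gamma^*\le4/\bar\nu^2$. Regularity therefore requires
$$\operatorname{tr}\{\Sigma(\Sigma_X^0)^{-1}\}\le\{2+o(1)\}\sqrt{np}.$$
If $\mu=\alpha\delta_\rho+(1-\alpha)\delta_1$, it suffices to take $\ell(1)=0$ in (4.7), which gives
$$\gamma^*=\frac{4\rho^2}{\alpha(1-\rho)^2}.$$
Only the error-prone covariates count toward the threshold, however many precisely measured ones there are.

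**Remark 2.** The wide neighborhood in part (ii) allows $S_0$ to be estimated. Hold out $o(n)$ subjects to obtain a pilot estimate of $\Sigma_X+\Sigma$ with operator-norm error $o_p(n^{-1/4})$, and apply the theorem conditionally on the pilot. Thresholding provides such a pilot when the matrix has $o(n^{1/4}/\log n)$ nonzero entries per row (Bickel and Levina, 2008).

**Remark 3.** Part (i) covers every solution of the projection (4.15) of Sun and Yi, provided that the spline Gram matrix $G$ has bounded condition number and $(\dim\mathbb S)^2\log n=O(n)$. Indeed, $n\Sigma_X\otimes G$ is feasible in that problem for their small eigenvalue floor. Consequently,
$$\|\mathcal H_{jj}-A_{jj}\mathrm{Id}\|\le C(\dim\mathbb S)\max_{k,l}|(A-\Sigma_X)_{kl}|,$$
which yields (2.3).

We next quantify the cost of convexity below the threshold. Take $\Sigma_X^0=\rho I$ and $\Sigma=(1-\rho)I$, where $0<\rho<1$. Let $\nu_\gamma$ be the Marchenko–Pastur law with mean $1$ and variance $\gamma$. For $\gamma<\gamma^*$, there is a function $g^*(x)=c(x-x_0)_+$ with $c>0$, unique in $L^2(\nu_\gamma)$, such that
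$$\int g^*d\nu_\gamma=\rho,\qquad\int(x-1)g^*d\nu_\gamma=\gamma. \tag{4.8}$$
Define
$$\omega=\gamma^{-1}\int\{g^*(x)-(x-1+\rho)\}^2\nu_\gamma(dx).$$
Our benchmark is $\tilde e=\rho^{-1}(\hat c_{\mathcal I}-A_{\mathcal{II}}\beta_{\mathcal I})$, the leading term in the error of the unconvexified oracle fit. Its variance corresponds to formula (5.25) of Sun and Yi.

**Theorem 2.** *Assume A1 and A2 with this isotropic design, let $\gamma<4\rho^2/(1-\rho)^2$, and let $f\in\mathbb S$ have unit norm.*

*(i) Every regular convexification satisfies*
$$\max_{\mathcal I,\ \beta_j=\pm f}\ n\sum_{j\in\mathcal I}\big\{\mathbb E_0\langle[e]_j,f\rangle^2-\mathbb E_0\langle\tilde e_j,f\rangle^2\big\}\ge\frac{s(s-1)\,\omega}{\rho^2}-o(1).$$

*(ii) For each $\omega'>\omega$, there is a regular convexification such that, uniformly in $\mathcal I$, $\beta$, $f$ and $j\in\mathcal I$,*
$$n\mathbb E_0\langle e_j,f\rangle^2\le n\mathbb E_0\langle\tilde e_j,f\rangle^2+\frac{\omega'}{\rho^2}\sum_{k\ne j}\langle\beta_k,f\rangle^2+o(1).$$

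*(iii) $\omega=0$ if and only if $\gamma\le(1-\sqrt{1-\rho})^2$, and $\omega\to\infty$ as $\gamma\uparrow\gamma^*$.*

Parts (i) and (ii) match, so the constant is sharp. Once the debiased loss loses convexity, the variance formula for fixed $p$ is no longer attainable by a regular convexification.

The form of $g^*$ describes the optimal repair. It shifts the eigenvalues of $\hat S$, clips them at zero, and rescales the remainder. The proof uses polynomial approximations to this rule and then restores the diagonal of $A$.

## 5. Discussion

The obstruction in Theorem 1 arises because one positive semidefinite Hessian must serve every possible active set. It is not a lower bound for all estimators. Refitting the original loss (2.2) on a correctly selected model avoids it, and so may procedures that alter the linear term or choose the Hessian using the responses. For inference, our results therefore favor using the convexified loss for selection and then refitting.

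Several cases remain open. We do not treat $\gamma=\gamma^*$ or non-Gaussian covariates, and the exact variance cost is obtained only for isotropic designs. We also do not know whether the threshold can be attained when no accurate pilot covariance estimate exists.

## Supplementary Material

Constants $C$ may change from line to line. We use the following facts about a standard Gaussian vector $\mathsf g$.

- **Poincaré inequality.** $\operatorname{Var}\phi(\mathsf g)\le\mathbb E\|\nabla\phi\|^2$.
- **Hypercontractivity.** For Hilbert-valued polynomials of bounded degree, each $L^q$ norm is at most $C_q$ times the $L^2$ norm.
- **Normal approximation** (Chatterjee, 2009, Theorem 2.2). If $\phi(\mathsf g)$ has variance $\sigma^2$, its total variation distance from the normal law with the same mean and variance is at most $2\sqrt5\,\sigma^{-2}(\mathbb E\|\nabla\phi\|^4\,\mathbb E\|\nabla^2\phi\|^4)^{1/4}$.

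We also use that every moment of $\|Z\|$ is bounded when $p/n$ is bounded.

### S1. Solvability of the Moment Equations

Suppose $p_a/n\to\gamma_a>0$. Let $\mathcal C$ be the set of pairs $(v,V)$ for which there are vectors $x_a,y_a$ in a Euclidean space with
$$\langle x_a,x_b\rangle=v_a\delta_{ab},\qquad\langle y_a,y_b\rangle=v_a\delta_{ab}+V_{ab},\qquad\|x_a-y_a\|^2\le\gamma_av_a. \tag{S.1}$$
These constraints are linear in the joint Gram matrix, which is bounded whenever $(v,V)$ is. Thus $\mathcal C$ is a closed convex cone.

The next lemma uses the Fock space model of Gaussian matrices (Voiculescu, 1991; Benaych-Georges, 2009). It is a primal counterpart of the spectral edge formulas of Lehner (1999), and its recursion is modeled on isometric dilations (Popescu, 1989).

**Lemma 1.**

*(i) If $F_n\succeq0$ and $\mathbb E_0\|F_n\|_F^2=O(n)$, every limit of $\mathbf m(F_n)$ belongs to $\mathcal C$.*

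*(ii) The limits of $\mathbf m(F)$ over fixed square polynomials $F$ form a dense convex subcone of $\mathcal C$.*

*Proof.* Let $\mathcal F$ have as orthonormal basis the finite words in $\{1,\dots,L\}$, including the empty word $\emptyset$. Let $c_a$ prefix the letter $a$, and let $\Pi_+$ project onto nonempty words. Put $z_a=c_a+\sqrt{\gamma_a}\,\Pi_+$.

On $\mathcal F^L$, define $\mathbf E=[z_a^*z_b-\delta_{ab}]$ and the coordinate projections $\mathbf P_a$. Let $\Omega_a$ be the empty word in coordinate $a$. For each polynomial $q$,
$$n^{-1}\mathbb E_0\operatorname{tr}q(E,P)\to\sum_a\gamma_a\langle\Omega_a,q(\mathbf E,\mathbf P)\Omega_a\rangle. \tag{S.2}$$
To verify this, apply Wick's formula to words in the blocks $Z_b=ZP_b$ and their transposes. Only noncrossing pairings of $Z_b$ with $Z_b^\top$ survive. A pair has weight $1$ if it encloses a subject index, and weight $\gamma_b$ if it encloses a covariate index. On the right of (S.2), these are the pairings of $c_b^*$ with $c_b$ and of the two factors $\sqrt{\gamma_b}\,\Pi_+$, respectively.

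For $\xi=(\xi_a)\in\mathcal F^L$, set
$$v_a(\xi)=\|\xi_a\|^2,\qquad V_{ab}(\xi)=\langle\xi_a,\mathbf E_{ab}\xi_b\rangle .$$
The $c_a$ are isometries with orthogonal ranges. Hence $x_a=c_a\xi_a$ and $y_a=z_a\xi_a$ satisfy (S.1), so $(v(\xi),V(\xi))\in\mathcal C$.

(i) Suppose a limit lies outside $\mathcal C$. There is then a functional $\sum T_{ab}V_{ab}-\sum d_av_a$, with $T$ symmetric, that is positive at this limit and nonpositive on $\mathcal C$. Put
$$Q=\sum_{a,b} T_{ab}P_aEP_b-\sum_a d_aP_a .$$
Its counterpart on $\mathcal F^L$ is a bounded nonpositive operator. By (S.2), the expected spectral law of $Q$ converges, with all moments, to a compactly supported law on $(-\infty,0]$. Thus its positive part satisfies $\mathbb E_0\|Q_+\|_F^2=o(n)$. It follows that
$$\mathbb E_0\langle F_n,Q\rangle\le\mathbb E_0\langle F_n,Q_+\rangle=o(n),$$
a contradiction.

(ii) For a word $w$, the vector $\mathbf E_{ba}w$ equals $\sqrt{\gamma_b}\,aw$ plus shorter words. By induction, every finitely supported $\xi$ can be written as $\sum_aq_a(\mathbf E,\mathbf P)\Omega_a$.

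The invariant subspaces generated by different $\Omega_a$ are orthogonal, since their nonempty words have different last letters. By (S.2), the square polynomial $\sum_a\gamma_a^{-1}q_aP_aq_a^\top$ therefore has limiting moments $(v(\xi),V(\xi))$. Taking sums allows $\xi_a\in\mathcal F\otimes\mathbb R^d$ for any $d$.

Now take a point of $\mathcal C$ with every $v_a>0$; such points are dense. Write
$$g_b:=\gamma_b^{-1/2}(y_b-x_b)=\sum_aN_{ba}x_a+g_b^\perp,$$
where $g_b^\perp$ is orthogonal to all $x_a$. Note that $\|g_b\|^2\le v_b$. Starting from $\xi_b^0=\sqrt{v_b}\,\emptyset\otimes h_0$, define
$$\xi_b^k=\sum_aN_{ba}c_a\xi_a^{k-1}+(1)\otimes g_b^{\perp,k}+(v_b-\|g_b\|^2)^{1/2}\,\emptyset\otimes h_k,\qquad 1\le k\le\kappa .$$
Here $(1)$ is a one-letter word, $(g_b^{\perp,k})_b$ is an isometric copy of $(g_b^\perp)_b$, and $h_k$ is a unit vector. The copies and the unit vectors occupy mutually orthogonal subspaces of $\mathbb R^d$.

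By induction, $\|\xi_b^k\|^2=v_b$, and the family $(c_a\xi_a^{k-1},\Pi_+\xi_b^k)_{a,b}$ has the same Gram matrix as $(x_a,g_b)_{a,b}$. Each step lengthens every existing word by one letter. The vectors $c_a\xi_a^{k-1}$, $\Pi_+\xi_b^k$ and $\xi_b^k$ are therefore orthogonal to the corresponding vectors for any other $k$.

Let $\xi=\kappa^{-1/2}\sum_{k=1}^\kappa\xi^k$. The Gram matrix of $(c_a\xi_a,\Pi_+\xi_b)$ differs from that of $(x_a,g_b)$ by $O(1/\kappa)$. Since $z_b\xi_b=c_b\xi_b+\sqrt{\gamma_b}\,\Pi_+\xi_b$, the moments of $\xi$ converge to $(v,V)$. ∎

Given levels $r_a\in(0,1]$, let $\mathbf m^*$ be the point with $v_a=\gamma_ar_a$ and $V_{ab}=\gamma_a\gamma_b$. It is the limit of $\mathbf m(R_0+E)$. For $\ell\in[0,\infty)^L$, write
$$J(\ell)=\frac2\pi\int_0^\infty\log\Big(1+\sum_a\frac{\gamma_a}{r_a}\frac{\ell_a^2}{\ell_a^2+t^2}\Big)dt,\qquad K(\ell)=\sum_a\gamma_a\ell_a\frac{1-r_a}{r_a}.$$

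**Lemma 2.** *The point $\mathbf m^*$ lies in $\mathcal C$ if and only if $J(\ell)\ge K(\ell)$ for all $\ell$. If the inequality is strict for every $\ell\ne0$, then $\mathbf m^*$ is an interior point.*

*Proof.* Divide $x_a$ and $y_a$ by $\sqrt{v_a}$, and put $u_a=(\gamma_a/r_a)^{1/2}$. Their Gram matrices become $I$ and $I+uu^\top$. The inequalities in (S.1) become
$$2\langle x_a,y_a\rangle\ge2+\gamma_a(1-r_a)/r_a. \tag{S.3}$$
The possible cross-Gram matrices are $O(I+uu^\top)^{1/2}$ with $\|O\|\le1$, a compact convex set.

Let $\Lambda=\operatorname{diag}(\ell)$. As in Olkin and Pukelsheim (1982), nuclear norm duality gives
$$\max\sum_a\ell_a\langle x_a,y_a\rangle=\operatorname{tr}(\Lambda^2+\Lambda uu^\top\Lambda)^{1/2}.$$
The identity $\sqrt x=\pi^{-1}\int_0^\infty\log(1+x/t^2)\,dt$ and the rank-one determinant formula show that
$$2\operatorname{tr}(\Lambda^2+\Lambda uu^\top\Lambda)^{1/2}=2\operatorname{tr}\Lambda+J(\ell).$$
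The minimax theorem, applied with $\ell$ in the unit simplex, now proves the equivalence.

In the strict case, it gives one $O$ for which all inequalities in (S.3) are strict. Both Gram matrices are positive definite, so the same $O$ works for all nearby $(v,V)$. ∎

**Lemma 3.** *There are projections $P_a$, commuting with $R$ and summing to $I$, with $p_a/n\to\gamma_a>0$, and levels $r_a$ such that:*

*(i) if $\gamma>\gamma^*$, then $p_a^{-1}\operatorname{tr}(RP_a)\to r_a$ and $J(\ell)<K(\ell)$ for some $\ell$;*

*(ii) if $\gamma<\gamma^*$, then $R\succeq\sum_ar_aP_a$ and $J(\ell)>K(\ell)$ for all $\ell\ne0$.*

*Proof.* We use $\frac2\pi\int_0^\infty\ell^2/(\ell^2+t^2)\,dt=\ell$ repeatedly. All partitions of $[r_0,1]$ below are into intervals whose interior endpoints are not atoms of $\mu$.

(i) Choose $\ell$ with $J_\gamma(\ell)<K_\gamma(\ell)$. By the identity above, both sides are continuous in $\ell\in L^1(\mu)$. We may thus take $\ell$ constant on the cells of an arbitrarily fine partition.

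Merge $\mu$-null cells into other cells. Let $P_a$ be the spectral projections of $R$ for the resulting cells, and let $r_a$ be their $\mu$-means. Replacing $r$ by $r_a$ changes each side by at most a constant times the mesh, so the strict inequality persists.

(ii) Fix $\gamma'\in(\gamma,\gamma^*)$ and put $\theta=(\gamma'-\gamma)/\{\gamma'(1+\gamma/r_0)\}$. For $0\le x\le1/r_0$,
$$(1+\gamma x)^{-1}\ge(1-\theta)(1+\gamma'x)^{-1}+\theta .$$
Integrate in $x$ from zero to the inner integral in $J_\gamma$, and then in $t$. Since $J_{\gamma'}\ge K_{\gamma'}$, we obtain
$$J_\gamma(\ell)\ge K_\gamma(\ell)+\theta\gamma\int\ell\,d\mu .$$
This inequality persists, with the same $\theta$, when $\gamma$ is decreased.

Take a partition of mesh at most $\theta r_0^2/2$. Group the eigenvectors of $R$ by the cells of positive mass, and let $r_a$ be the left endpoints. Rounding down increases $J$ and uses at most half of the slack in $K$.

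Move a small fixed fraction of each group, together with the $o(p)$ remaining eigenvectors, into a new group with level $r_0$ and mass $\gamma_0\le r_0^2/4$. The old groups still satisfy
$$J\ge K+\frac\theta2\sum_{a\ge1}\gamma_a\ell_a .$$

Let $G(t)$ be the contribution of the old groups inside the logarithm, and $G_0(t)\le\gamma_0/r_0$ that of the new group. Wherever $G\le r_0/4$, adding $G_0$ raises the logarithm by at least $(1-r_0/2)G_0$. By Markov's inequality, the remaining values of $t$ have measure at most $C\sum_{a\ge1}\gamma_a\ell_a$, where $C$ depends only on $r_0$. The new group therefore raises $J-K$ by at least
$$\tfrac12\gamma_0\ell_0-C\gamma_0\sum_{a\ge1}\gamma_a\ell_a .$$
Choosing $\gamma_0$ small completes the proof. ∎

### S2. Proof of Theorem 1

The following lemma extracts a $p\times p$ matrix from an arbitrary convexification.

**Lemma 4.** *Let $\mathcal H$ be regular, and let $f\in\mathbb S$ have unit norm. With $C$ from (2.3), put $\chi_j=1\{\|\mathcal H_{jj}\|\le C\}$ and*
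$$B_{jk}=\chi_j\chi_k\langle f,\mathcal H_{jk}f\rangle,\qquad\Gamma=B-A .$$
*Then $B\succeq0$. Uniformly in $j,k$ and symmetric $H$ with $\|H\|_F\le1$,*
$$\mathbb E_0\Gamma_{jk}=o(n^{-1/2}),\qquad\mathbb E_0\Gamma_{jk}^2=O(n^{-1}),\qquad\mathbb E_0\{\Gamma_{jk}\langle H,\hat S-S_0\rangle\}=o(n^{-1}). \tag{S.4}$$

*Proof.* Positivity is immediate, and $|B_{jk}|\le C$. Fix $\mathcal I$ and any design allowed in (2.4). Write $\Sigma_{\mathcal I}=(\Sigma_X)_{\mathcal{II}}$, and define the isometry $\iota:\mathbb R^s\to\mathbb S^s$ by $\iota w=(w_jf)_j$.

For $w\in\{-1,1\}^s$, let $e_w$ be the error when $\beta_{\mathcal I}=\iota w$, using the same covariates and noise for every $w$. The vector $\zeta_w=\hat c_{\mathcal I}-\iota\Sigma_{\mathcal I}w$ is centered and has second moment $O(n^{-1})$.

Let $\mathcal G$ be the event that $\chi_j=1$ for all $j\in\mathcal I$ and $\|e_w\|\le1$ for all $w$. By (2.3) and (2.4), $P(\mathcal G^c)=O(n^{-1})$. On $\mathcal G$, the operator $\mathcal H_{\mathcal{II}}$ is bounded, and $D=\mathcal H_{\mathcal{II}}\iota-\iota\Sigma_{\mathcal I}$ satisfies
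$$Dw=\zeta_w-\mathcal H_{\mathcal{II}}e_w .$$
Sign vectors span $\mathbb R^s$, so $\mathbb E(\|D\|^21_{\mathcal G})=O(n^{-1})$.

Apply $\iota^*$ to the last display and use $\iota^*\mathcal H_{\mathcal{II}}=\Sigma_{\mathcal I}\iota^*+D^*$. This gives
$$(B_{\mathcal{II}}-\Sigma_{\mathcal I})w=\iota^*\zeta_w-\Sigma_{\mathcal I}\iota^*[e_w]+\varrho_w, \tag{S.5}$$
where $\varrho_w=-D^*e_w$ on $\mathcal G$. Off $\mathcal G$, define $\varrho_w$ by (S.5), so that $\|\varrho_w\|\le C+\|\zeta_w\|$. Both $\mathbb E\|\varrho_w\|$ and $\mathbb E\|\varrho_w\|^2$ are $O(n^{-1})$.

The entries of $A-\Sigma_X$ are centered with variance $O(n^{-1})$, and every pair $j,k$ belongs to some $\mathcal I$. Thus (2.4) and (S.5) give the first two bounds in (S.4), uniformly over the local designs.

For the third bound, perturb the design by $hn^{-1/2}S_0HS_0$, with $h$ small and fixed. Let $L_h$ be the likelihood ratio for $X^*$. Its derivative at $h=0$ is $\dot L=\frac12\sqrt n\langle H,\hat S-S_0\rangle$. With $\tilde H=S_0^{1/2}HS_0^{1/2}$, Gaussian integration gives
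$$\mathbb E_0L_hL_{h'}=\det(I-hh'\tilde H^2/n)^{-n/2}.$$
Expanding this identity yields $\mathbb E_0(L_h-1-h\dot L)^2\le Ch^4$. By the Cauchy–Schwarz inequality and the first two bounds,
$$\sqrt n\,|\mathbb E_0\Gamma_{jk}\dot L|\le o(1)/h+Ch .$$
Let $n\to\infty$ and then $h\to0$. ∎

**Proof of part (i).** Suppose $\mathcal H$ is regular. Take the projections in Lemma 3(i), and set
$$F=S_0^{-1/2}BS_0^{-1/2}=R+E+S_0^{-1/2}\Gamma S_0^{-1/2}.$$
Then $F\succeq0$, and $\mathbb E_0\|F\|_F^2=O(n)$ by (S.4).

The contribution of $\Gamma$ to $v_a$ is at most $Cn^{-1}\sqrt p\,\|\mathbb E_0\Gamma\|_F=o(1)$. Its contribution to $V_{ab}$ has the form
$$n^{-1}\sum_{j,k}\mathbb E_0\{\Gamma_{jk}\langle H^{jk},\hat S-S_0\rangle\},$$
where each $H^{jk}$ is a symmetrized rank-one matrix of bounded norm. By (S.4), this is $o(p^2/n^2)=o(1)$.

Hence $\mathbf m(F)\to\mathbf m^*$. Lemma 1(i) gives $\mathbf m^*\in\mathcal C$, contradicting Lemmas 2 and 3(i). ∎

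**Proof of part (ii).**

*Step 1: solving (3.5).* Take the projections in Lemma 3(ii). By Lemma 2, $\mathbf m^*$ is interior to $\mathcal C$. So is the limit of $\mathbf m(R_0+E-2\epsilon I)$, for small $\epsilon>0$.

By Lemma 1(ii), this point is interior to the convex hull of the limiting moments of finitely many square polynomials. For all large $n$, a deterministic convex combination of these polynomials solves (3.5) exactly. In particular, $\mathbf m(\Psi_0)=0$.

*Step 2: the bias of $\Psi$.* Write $S_0^{-1/2}(\Sigma_X+\Sigma)S_0^{-1/2}=I+\Delta$, so that $\|\Delta\|\le C\delta_n$. The map $E\mapsto\Psi$ is equivariant under the group of orthogonal matrices commuting with all $P_a$. Its diagonal blocks are traceless, so $\mathbb E_0\Psi=0$.

Represent $Z$ as $Z_0(I+\Delta)^{1/2}$, where $Z_0$ has the reference law. Since $\Psi$ is a polynomial of bounded degree and coefficients, Taylor expansion in operator norm gives
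$$\mathbb E\Psi=\mathcal L(\Delta)+O(\|\Delta\|^2),\qquad\mathcal L(\Delta)=\tfrac n2\,\mathbb E_0\{\Psi\langle\Delta,E\rangle\}.$$
The formula for $\mathcal L$ follows by differentiating the Gaussian density.

Under the group, symmetric matrices split into off-diagonal blocks, traceless diagonal blocks and block-scalar matrices. The components of the first two kinds are absolutely irreducible and pairwise inequivalent. By Schur's lemma, $\mathcal L$ acts on each as a scalar. It annihilates block-scalar matrices, because its values have traceless diagonal blocks.

On a component $\mathcal V$, the scalar equals $n\,\mathbb E_0\langle\Psi^{\mathcal V},E^{\mathcal V}\rangle/(2\dim\mathcal V)$. For an off-diagonal block, this is zero because $\mathbf m(\Psi_0)=0$. For diagonal block $a$, the expectation equals $-\mathbb E_0\{\tau_a\operatorname{tr}(EP_a)\}=O(1)$, while $\dim\mathcal V\asymp n^2$. Therefore
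$$\|\mathcal L(\Delta)\|\le C\|\Delta\|/n,\qquad\|\mathbb E\Psi\|=o(n^{-1/2}). \tag{S.6}$$

*Step 3: fluctuations.* For bounded vectors $x,y$, regard $x^\top\Psi y$ as a function of the underlying standard Gaussian variables. By the product rule, its gradient has norm at most $Cn^{-1/2}(1+\|Z\|)^C$. Its Hessian has operator norm at most $Cn^{-1}(1+\|Z\|)^C$. The same bounds hold for $\tau_a$, whose mean is $O(\delta_n)$.

The Poincaré inequality and hypercontractivity show that the second case in (3.6) has probability $O(n^{-q})$ for every $q$. Together with (S.6), they give, uniformly in $j,k$,
$$\mathbb E(B-\Sigma_X)_{jk}=o(n^{-1/2}),\qquad\|(B-\Sigma_X)_{jk}\|_{L^q}=O(n^{-1/2}). \tag{S.7}$$
This also proves (2.3).

*Step 4: conclusions.* Put $\zeta=\hat c_{\mathcal I}-\Sigma_{\mathcal I}\beta_{\mathcal I}$ and $D=B_{\mathcal{II}}-\Sigma_{\mathcal I}$. The eigenvalues of $B$ are bounded below, so $\|e\|\le C(\|\zeta\|+\|D\|)$. Moreover,
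$$e=\Sigma_{\mathcal I}^{-1}(\zeta-D\beta_{\mathcal I})-\Sigma_{\mathcal I}^{-1}De. \tag{S.8}$$
The last term is $O(n^{-1})$ in every $L^q$. Thus (S.7) gives (a). Regularity follows by taking $\delta_n=n^{-1/2}$, since $\mathbb E\|e-[e]\|\le\mathbb E\|e\|^2$.

For (b), evaluate (S.8) at $t$ and use the polynomial expression for $B$ in (3.6). After multiplication by $\sqrt n$, each coordinate of the leading term has mean $o(1)$. In $L^4$, its gradient is $O(1)$ and its Hessian is $O(n^{-1/2})$. For $D$ this follows from Step 3, and $\zeta(t)$ is an average of centered Gaussian quadratic forms. Chatterjee's bound proves (b) when the variance exceeds $n^{-1/4}$. Otherwise, Chebyshev's inequality suffices.

For (c), hypercontractivity gives $\|\hat c_j-\mathbb E\hat c_j\|_{L^q}=O(n^{-1/2})$ for all $j$. A union bound with large $q$, together with (S.7), yields
$$\max_{j\notin\mathcal I}\|\hat c_j-(B\hat\beta)_j\|=o_p(\lambda).$$
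The active norms tend to one and so lie in the flat part of the penalty. The loss is strictly convex and stationary in the active coordinates. In the inactive coordinates, the slope $\lambda$ of the penalty at zero strictly dominates the gradient. Hence $\hat\beta$ is a local minimizer. ∎

### S3. Proof of Theorem 2

Integrals in this section are with respect to $\nu_\gamma$, whose upper edge is $\lambda_+=(1+\sqrt\gamma)^2$.

**The function $g^*$.** The ratio $\int x(x-x_0)_+/\int(x-x_0)_+$ is continuous in $x_0<\lambda_+$. It tends to $1$ as $x_0\to-\infty$ and to $\lambda_+$ as $x_0\uparrow\lambda_+$. Since $\gamma<\gamma^*$ is equivalent to $1+\gamma/\rho<\lambda_+$, (4.8) has a solution.

Put $\psi^*=g^*-(x-1+\rho)$ and $h=c(x_0-x)_+$. Then $\psi^*$ is orthogonal to affine functions, $\psi^*-h$ is affine, and $hg^*=0$. Consequently,
$$-\int(x-1+\rho)h=\int\psi^*h=\int\psi^{*2}=\gamma\omega. \tag{S.9}$$
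If $g\ge0$ also satisfies (4.8), then $\int(g-g^*)\psi^*=\int gh\ge0$. Thus $g^*$ is the unique $L^2$ projection of $x-1+\rho$ onto the nonnegative functions satisfying (4.8).

**Part (i).** Take $B$ and $\Gamma$ from Lemma 4, and let $\Psi^*=\psi^*(\hat S)$. By (S.4), the expected inner product of $\Gamma$ with a fixed affine function of $\hat S$ is $o(p)$. Also, $\langle B,h(\hat S)\rangle\ge0$. The Marchenko–Pastur theorem and (S.9) therefore give
$$\mathbb E_0\langle\Gamma,\Psi^*\rangle\ge-\mathbb E_0\langle A,h(\hat S)\rangle+o(p)=p\gamma\omega+o(p).$$
The diagonal entries contribute $o(p)$ to the left side, and $\mathbb E_0\|\Psi^*\|_F^2=p\gamma\omega+o(p)$. Hence
$$\frac n{p(p-1)}\sum_{j\ne k}\mathbb E_0(2\Gamma_{jk}\Psi^*_{jk}-\Psi_{jk}^{*2})\ge\omega-o(1). \tag{S.10}$$

Fix $\mathcal I$ and $\beta_{\mathcal I}=\iota w$, and put $\varphi=\rho\,\iota^*\tilde e$. Equation (S.5) becomes
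$$\rho\,\iota^*[e]=\varphi-\Gamma_{\mathcal{II}}w+\varrho_w .$$
Since $\mathbb E_0(\varphi\mid X^*)=-(1-\rho)(\hat S-I)_{\mathcal{II}}w$, (S.4) gives $\mathbb E_0\langle\varphi,\Gamma_{\mathcal{II}}w\rangle=o(n^{-1})$.

Let $\Psi^\circ$ be the off-diagonal part of $\Psi^*_{\mathcal{II}}$. By orthogonal invariance, its entries are $O(n^{-1/2})$ in $L^4$, as is $\varphi$. Interpolation between $L^1$ and $L^2$ gives $\|\varrho_w\|_{L^{4/3}}=O(n^{-3/4})$.

Apply $\|a\|^2\ge2\langle a,b\rangle-\|b\|^2$ with $a=\rho\,\iota^*[e]$ and $b=\varphi-\Psi^\circ w$. Hölder's inequality removes the term containing $\varrho_w$, leaving
$$\rho^2\mathbb E_0\|\iota^*[e]\|^2\ge\mathbb E_0\|\varphi\|^2+\mathbb E_0\{2\langle\Gamma_{\mathcal{II}}w,\Psi^\circ w\rangle-\|\Psi^\circ w\|^2\}-o(n^{-1}).$$
Average over all sign vectors $w$ and all sets $\mathcal I$, and apply (S.10).

**Part (ii).** Use the construction with $L=1$ and $R_0=\rho I$. By Lemmas 1 and 2, $\mathbf m^*$ is interior to the convex hull of the limiting moments of finitely many matrices $F_i+2\epsilon I$, with each $F_i$ a square polynomial.

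For small $\theta>0$, choose a polynomial $q$ with $|q^2-g^*|\le\theta^2$ on the support of $\nu_\gamma$. For large $n$, there are convex weights $\alpha_i$ such that
$$(1-\theta)q(\hat S)^2+\theta\sum_i\alpha_i(F_i+2\epsilon I)$$
has exactly the moments of $R_0+E$. This solves (3.5) with $\theta\epsilon$ in place of $\epsilon$, and gives
$$p^{-1}\mathbb E_0\|\Psi\|_F^2\le\gamma\omega+O(\theta)+o(1).$$
The matrix $\Psi$ is traceless and orthogonally invariant in law. For $k,l\ne j$, it follows that
$$\mathbb E_0\Psi_{jk}\Psi_{jl}=\delta_{kl}\,\frac{\mathbb E_0\|\Psi\|_F^2}{p^2+p-2}.$$
For sufficiently small $\theta$ and large $n$, we thus have $n\mathbb E_0\Psi_{jk}^2\le\omega'$.

Now restore the diagonal by setting
$$B'_{jk}=B_{jk}\Big(\frac{A_{jj}A_{kk}}{B_{jj}B_{kk}}\Big)^{1/2}$$
when all $A_{jj}$ and $B_{jj}$ lie in $[\rho/2,2\rho]$, and $B'=I$ otherwise. The eigenvalues of $B'$ remain bounded below, and the exceptional event has probability $O(n^{-q})$ for every $q$.

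Off that event, $B'_{jj}=A_{jj}$. Under the local designs in (2.4), (S.7) shows that $B'_{jk}-B_{jk}=O(n^{-1})$ in $L^q$ for $j\ne k$. Thus $B'$ is regular. At the reference design, (S.8) gives
$$e_j=\tilde e_j-\rho^{-1}\sum_{k\ne j}\Psi_{jk}\beta_k+O_{L^2}(n^{-1}).$$
The conditional mean of $\tilde e_j$ given $X^*$ is linear in $E$. By (S.6), the cross term in the second moment is therefore $o(n^{-1})$. This proves (ii).

**Part (iii).** By the projection property, $\omega=0$ exactly when $x-1+\rho\ge0$ on the support of $\nu_\gamma$. This is equivalent to $\gamma\le(1-\sqrt{1-\rho})^2$.

Finally, as $\gamma\uparrow\gamma^*$,
$$\int(\lambda_+-x)g^*=\rho(\gamma+2\sqrt\gamma)-\gamma\to0 .$$
Suppose $\omega$ stayed bounded along a sequence. Then $g^*$ would be bounded in $L^2(\nu_\gamma)$. By the Cauchy–Schwarz inequality, for some fixed $\delta>0$, at most half of its mass $\rho$ could lie within $\delta$ of $\lambda_+$. The last integral would then be at least $\delta\rho/2$, a contradiction. ∎
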